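# A Min-Cut Law for Satellite-Assisted Federated Learning: Raw Data Handover Is Nearly Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** In satellite-assisted federated learning, the node that holds the offloaded data soon leaves the target region. Existing designs have it send its whole dataset to its successor. We ask whether a shorter message, such as the model, a curvature matrix, or a distilled or coded dataset, can serve equally well. For an arbitrary schedule of offloading and handover capacities, let $n_r$ be the minimum cut, counted in samples, between the ground and the satellite serving round $r$. We prove that the minimax training error for $L$-smooth convex losses on a ball of radius $D$ is
$$\frac{LD^2}{\big(\sum_r\sqrt{1+n_r}\big)^2}$$
up to logarithmic factors. This holds when the problem is polynomially large and the sum is not dominated by logarithmically many rounds. Forwarding raw samples attains the rate. Our main result is the converse, which covers every encoding of the handover message, even when the satellites know the loss and have unlimited computing power. In the worst case, therefore, $B$ bits on an inter-satellite link are worth essentially no more than the raw samples that fit into them.

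## I. Introduction

Satellites can bring federated learning (FL) to regions without base stations. They aggregate updates from ground devices, and they can also train on samples that the devices offload. Unlike a terrestrial server, a low-orbit satellite serves a region for only a few minutes. Everything it has gathered must then cross an inter-satellite link or be lost to the training process.

### A. Motivation and Key Questions

Han, Fang, Hosseinalipour, Chiang and Brinton [1], building on [2], let each departing satellite transmit both the model and its entire dataset. Later designs retain this step [3]. The latency model of [1] charges for every transmitted sample, but its convergence bound does not show what those samples buy. Offloading enters that bound only through aggregation weights and assumed heterogeneity constants.

There are good reasons to suspect that the transfer is wasteful. If the ground devices keep their data and supply exact gradients, the forwarded samples add no statistical information. For quadratic losses, one matrix and one vector summarize any number of samples. For other losses, dataset distillation [4] aims to replace many real samples by a few synthetic ones.

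This leads to three questions. Must the data be handed over, or can it be compressed? How do time-varying link capacities determine the best achievable error? How much of the training time should be spent on handover?

### B. Main Contributions

- **A converse for arbitrary handover messages:** For every schedule, we construct a smooth convex loss on which every protocol has error at least $LD^2/(\sum_r\sqrt{1+n_r})^2$, up to logarithms (Theorem 1). The bound is information-theoretic and makes no linear-span assumption.
- **A matching protocol:** Storing and forwarding raw samples attains this error up to logarithms (Theorem 2). This part adapts the sample-reuse method of Jin, Karmarkar, Sidford and Wang [6].
- **A design rule:** In a long run, it is nearly optimal to hand over as many raw samples as the link can carry in the duration of one round (Section V).

### C. Related Works

**Optimization with server-side data:** A subsample at the server can precondition full gradients [5], and it can be reused across subproblems [6]. The closest lower bound is due to Lee, Lin, Ma and Yang [7], who build on [8]. They show that a class of first-order methods with $n$ functions per machine needs about $\sqrt{\kappa/n}$ rounds at condition number $\kappa$. Finite-sum oracle bounds are given in [9]. These works treat a sample as an indivisible function, so they cannot exclude a compressed representation of many samples.

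**Memory lower bounds:** Memory–query tradeoffs for convex optimization [10], [11] concern nonsmooth functions and memory below $d^2$ bits. Streaming lower bounds [12], [13] concern learners without access to the full gradient. In our setting the losses are smooth, exact gradients are available in every round, and the message may be far longer than $d^2$ bits. We know of no earlier tight tradeoff between bits and rounds in this setting.

**Origins of the techniques:** Convex losses built from exponentially many nearly orthogonal directions appear in [14]. Several other ideas come from cryptography and pseudorandomness:

- random salts defeat preprocessing [15];
- advice can be handled by running many independent instances [16];
- random functions are non-malleable extractors [17];
- randomness can be recycled through a hierarchy of sources [18];
- chains of data-dependent lookups are memory-hard [19].

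The last result limits the adversary's access to the hash function. Our satellites know the whole loss, and Lemmas 2 and 3 are designed for that case.

Section II defines the model, and Section III describes the protocol. Section IV states the theorems, Section V applies them to latency, and Section VI concludes. All proofs of the theorems are in the Appendix.

## II. Problem Setup

The ground devices hold samples $s_1,\dots,s_N$ of $\sigma$ bits each. A loss $\ell:\mathbb R^d\times\{0,1\}^\sigma\to\mathbb R$ is known to every node. The goal is to minimize
$$F(w)=\frac1N\sum_{i=1}^N\ell(w;s_i)$$
over $\mathcal W=\{w:\|w\|\le D\}$. We write $F^*$ for the minimum.

A *schedule* specifies offloading amounts $b_1,\dots,b_R$ and handover capacities $B_1,\dots,B_{R-1}$. We set $B_0=0$. The satellite serving round $r$ takes three steps.

1. It receives a $B_{r-1}$-bit message $M_{r-1}$ from its predecessor, and copies of $b_r$ samples from the ground.
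2. It broadcasts $q$ models in $\mathcal W$ simultaneously, and receives $F$ and $\nabla F$ at each of them exactly.
3. It computes the message $M_r$. If $r=R$, it instead outputs $\hat w\in\mathcal W$.

The satellites know the schedule, share unlimited randomness, and may compute arbitrary functions of what they receive. The indices of the offloaded samples may be deterministic or random, but they are chosen independently of the data.

If one satellite serves rounds $r$ and $r+1$, we set $B_r=\infty$. Information that reaches later rounds by another route, such as storage at an air node, counts toward $B_r$.

Define
$$n_r=\min_{0\le i<r}\Big\{\frac{B_i}{\sigma}+b_{i+1}+\dots+b_r\Big\},\qquad \Theta=\sum_{r=1}^R\sqrt{1+n_r}. \tag{1}$$
Thus $n_r$ is the minimum cut between the ground and satellite $r$ in the network of offloading and handover links. Note that $b_r\le n_r$, $R\le\Theta$ and $\sum_r n_r\le\Theta^2$.

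## III. Methodology Overview

This section describes a protocol with $q=1$ that forwards only raw samples and three model vectors. Let $\Lambda=\lceil\log_2(3d\Theta^9)\rceil$.

### A. Data Offloading and Handover

Offloaded samples are drawn uniformly with replacement. Satellite $r$ forwards as many of its most recent samples as fit into $B_r/2$ bits. By (1), it then holds at least $n_r/2-1$ samples during its round.

Sort the cuts as $n_{(1)}\ge n_{(2)}\ge\cdots$. Choose $k>\Lambda$ to maximize $k\sqrt{1+n_{(k)}}$, and put $n=n_{(k)}$. Training takes place in the $k$ rounds with the largest cuts. In chronological order, these supply $G=\lfloor k/\Lambda\rfloor$ groups of $\Lambda$ rounds. Set
$$\beta=\max\{1,\lfloor (n/2-1)/\Lambda\rfloor\},\qquad \lambda=1000L/\beta .$$
If $\beta>1$, each round of a group selects a batch of $\beta$ draws that it holds and that no earlier round of the same group has used. If $\beta=1$, the update below needs no sample.

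### B. Satellite-Side Training

Let $w_0=w_{-1}=0$. Group $t$ approximates the accelerated proximal step [21]
$$p_t=\arg\min_{w\in\mathcal W}\Phi_t(w),\qquad \Phi_t(w)=F(w)+\tfrac\lambda2\|w-u_t\|^2,$$
where $u_t=w_{t-1}+\frac{t-2}{t+1}(w_{t-1}-w_{t-2})$.

Let $\Pi$ denote projection onto $\mathcal W$, followed by rounding each coordinate toward zero to a multiple of $D4^{-\Lambda}/\sqrt d$. The group starts from the anchor $0$. Each of its rounds obtains $\nabla F$ at the anchor and runs one Prox-SVRG epoch [20] on $\Phi_t$, with $\beta$ inner steps of size $1/(100L)$. It applies $\Pi$ to the result to get the next anchor.

With $\hat p_t$ the final anchor, the group sets
$$w_t=\Pi(\hat p_t+\zeta_t),\qquad \zeta_t\sim\mathrm{Unif}\big[-\nu/\sqrt d,\ \nu/\sqrt d\big]^d,\quad \nu=D\Theta^{-5}. \tag{2}$$
As in [6], the noise allows later groups to reuse samples. The output is $w_G$.

The anchor and the last two iterates occupy at most $12d\Lambda$ bits. They travel in the other half of each message.

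## IV. Convergence Analysis

**Assumption 1.** For every $s$, the function $\ell(\cdot;s)$ is convex and $L$-smooth on $\mathbb R^d$.

**Assumption 2.** The ball $\mathcal W$ contains a minimizer $w^*$ of $F$ over $\mathbb R^d$.

Below, $c_0,C_0,C_1>0$ are universal constants. Our main theorem is the converse.

**Theorem 1.** *Fix any schedule and any $q\ge1$. Suppose that*
$$\sigma\ge(C_0q\Theta)^6,\qquad d\ge C_0\Theta^8\log\sigma,\qquad N\ge C_0\Theta^3 .$$
*There is a loss satisfying Assumption 1 with the following property. For every protocol, some dataset satisfying Assumption 2 gives*
$$\mathbb E F(\hat w)-F^*\ \ge\ \frac{c_0\,LD^2}{\Theta^2\log^4(2\Theta)} .$$
*This remains true if step 2 returns the value and gradient of each individual sample's loss.*

*Proof:* See Appendices A and B.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, that $B_r\ge24d\Lambda$ for $1\le r<R$, and that any $\Lambda$ or fewer rounds contribute at most half of $\Theta$. Then the protocol of Section III satisfies*
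$$\mathbb E F(\hat w)-F^*\le C_1\Lambda^5\,LD^2/\Theta^2 .$$

*Proof:* See Appendix C.

To interpret these results, take $b_r=b\ge1$ and $B_r=B$. Then $n_r=\min\{rb,\ b+B/\sigma\}$. Under the hypotheses of both theorems, the minimax error is, up to logarithms,
$$\frac{LD^2}{R^2\,\min\{bR,\ b+B/\sigma\}} .$$

If a sample is about as large as a model, handing over only models gives the rate $1/(bR^2)$. Handing over the dataset gives $1/(bR^3)$. To approach the latter rate within logarithmic factors, a message must be as long as the entire offloaded dataset, again within logarithmic factors.

Theorem 1 also allows $\sigma$ to exceed any fixed power of $d$. In that range, adding a Hessian or a higher-order Taylor model to the message does not improve the worst-case rate.

**Idea of the converse.** The minimizer encodes a hidden path. Each step is computable from one type of sample, and a gradient query reveals the next step. The difficulty is that common samples are seen many times, and a satellite may tabulate anything about them.

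We first show that predicting a sample's step at a fresh random location requires narrowing that sample down to a short list. This costs a constant fraction of $\sigma$ bits per sample, however the samples are coded together. We then obtain fresh locations for common samples from rarer samples, in a binary hierarchy. A type that is four times rarer costs twice as much per step in the error bound and is used half as often. Hence the hierarchy loses only logarithmic factors.

## V. Offloading and Handover Optimization

In the range of the two theorems, minimizing the error within a time budget $\mathcal T$ reduces to maximizing $\Theta$. Let a round take $\tau_0$ seconds apart from transfers. Let one sample take $\tau_U$ seconds on the uplink and $\tau_H\le\tau_U$ seconds on the inter-satellite link. Assume that these delays add.

Every feasible schedule has $R\le\mathcal T/\tau_0$, $\sum_r n_r\le\mathcal T/\tau_H$ and $n_r\le\mathcal T/\tau_U$. Since $\Theta^2\le R\sum_r(1+n_r)$,
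$$\Theta^2\le(\mathcal T/\tau_0)^2(1+n^\circ),\qquad n^\circ=\min\{\tau_0/\tau_H,\ \mathcal T/\tau_U\}. \tag{3}$$

For $\mathcal T\ge4\tau_0$, a simple schedule attains (3) within a constant factor. It offloads $\lfloor n^\circ/2\rfloor$ samples in the first round, gives every handover $\tau_0$ seconds, and runs $\lfloor\mathcal T/(4\tau_0)\rfloor$ rounds.

If instead $B_r\le\sigma$, the same argument gives $\Theta^2\le(\mathcal T/\tau_0)^2(2+\tau_0/\tau_U)$. Offloading $\lfloor\tau_0/\tau_U\rfloor$ samples per round attains this order. For long runs with $\tau_U\le\tau_0$, data handover therefore shortens the optimal training time by the factor $\sqrt{\tau_U/\tau_H}$, up to logarithms.

## VI. Conclusion and Future Directions

For smooth convex learning over a relay of satellites, the achievable error is governed by the minimum cuts of the data network. The raw-data handover of [1] cannot be improved in the worst case by more than logarithmic factors.

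Two limitations suggest further work. First, our hard loss is a squared distance to a polyhedron whose description comes from the probabilistic method. Particular losses can admit compression, and the exact tradeoff for least squares is not settled here. Second, Theorem 1 allows arbitrary offloading amounts, but it does not let a satellite request particular samples in response to what it has seen.

## Appendix

### A. Proof of Theorem 1

By scaling, assume $L=D=1$.

**Parameters.** Let $J=\lceil\log_2(4\Theta)\rceil$ and $T=2^J-1$. Let $A$ be the power of two in $[400J,800J)$, and let $\rho_j=A4^j$. Set
$$g=\frac{2}{(J+1)2^J},\qquad \kappa=\frac{g^{3/2}}{32},\qquad \mu=\frac{\kappa^2}{8},\qquad \Gamma^2=A(J+1)^34^J,$$
$$Q=\Big\lceil\frac{2(qR+2)(T+1)}{\kappa^2}\Big\rceil,\qquad V=\lceil\log_2(64A^2Q\rho_J^2\sigma)\rceil,\qquad K=2^{\lfloor\sigma/2\rfloor}.$$
Then $Q=O(q\Theta^5\log^3(2\Theta))$ and $V=O(\log\sigma)$. For large $C_0$, the hypotheses imply
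$$\sigma\ge12VQ,\qquad d\ge 8V(T+1)/\mu^2,\qquad N\ge N_0:=(J+1)\rho_J. \tag{4}$$

**Paths.** Let $Y=\{0,\dots,2^V-1\}$. A *vertex* of depth $t\in\{0,\dots,T\}$ is a string $(y_0,\dots,y_t)\in Y^{t+1}$. A *successor map* $\pi$ assigns a symbol $\pi(v)\in Y$ to every vertex $v$ of depth less than $T$. This defines a *link* from $v$ to $(v,\pi(v))$. Given $\pi$ and $y_0$, the *true path* is $v_0=(y_0)$, $v_t=(v_{t-1},\pi(v_{t-1}))$.

For $1\le t\le T$, define the *level* $j(t)\in\{1,\dots,J\}$ by writing $t$ as an odd multiple of $2^{j(t)-1}$. Put $t^-=t-2^{j(t)-1}$.

The *slice* $\mathcal S(t,y)$ consists of the vertices of depth $t-1$ whose coordinate $t^-$ equals $y$. These vertices and their outgoing links have *type* $(j(t),\ y\bmod\rho_{j(t)})$. There are at most $2\rho_J$ types. Consecutive values of $t$ have different levels, so links of the same type share no vertex.

**Convex sets.** Choose unit vectors $e_v\in\mathbb R^d$, one for each vertex, with $|\langle e_v,e_{v'}\rangle|\le\mu$ for $v\ne v'$. There are at most $2^{V(T+1)+1}$ vertices, so normalized random sign vectors work by Hoeffding's inequality and (4).

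With $j(0)=J$ and $g_{T+1}=0$, define
$$g_t=\frac{2^{j(t)}}{(J+1)2^J},\qquad \alpha_t=\tfrac12\sqrt{g_t+g_{t+1}}\qquad(0\le t\le T).$$
Then $g_t\ge g$, $\sum_t g_t=1$ and $\sum_t\alpha_t^2\le1/2$. For $v$ of depth $t$, let $\phi_v(w)=\langle e_v,w\rangle/\alpha_t$.

A link $(v,v')$ with $v'$ of depth $t$ imposes the constraint
$$\phi_v(w)-\phi_{v'}(w)\le g_t/4. \tag{5}$$
Let $\mathcal C_z$ be the polyhedron defined by all links of type $z$. It contains $0$ and depends only on the restriction of $\pi$ to vertices of type $z$. Also let
$$\mathcal C_{\rm root}=\{w:1-\phi_{(y_0)}(w)\le g_0/4\}.$$

**The loss.** For each type $z$ and each *key* $x\in\{1,\dots,K\}$, Lemma 2 supplies a public table $H_{z,x}$. It assigns a symbol to every vertex of type $z$. There are three kinds of samples.

- A sample encoding $(z,x)$ has loss $\frac12\operatorname{dist}(w,\mathcal C_z)^2$, with $\mathcal C_z$ built from $H_{z,x}$.
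- A sample encoding $(\mathrm{root},y_0)$ has loss $\frac12\operatorname{dist}(w,\mathcal C_{\rm root})^2$.
- Every other string is *blank* and has loss zero.

These encodings fit into $\sigma$ bits by (4). Half the squared distance to a closed convex set is convex and $1$-smooth, so Assumption 1 holds.

**The dataset.** Draw independent uniform keys $X=(x_z)_z$ and a uniform $y_0\in Y$. Let $\pi_X$ be the successor map formed by the tables $H_{z,x_z}$.

Put $m=\lfloor N/N_0\rfloor$. Each type $z$ of level $j$ occupies $m4^{J-j}$ fixed positions, all holding $(z,x_z)$. Another $m\rho_J$ positions form $\rho_J$ groups of size $m$. One uniformly random group holds $(\mathrm{root},y_0)$, and all remaining samples are blank. The type that carries step $t$ of the true path, or the root if $t=0$, thus has frequency at least
$$\frac1{2(J+1)\rho_{j(t)}}=\frac{1}{2\Gamma^2g_t^2}. \tag{6}$$

Call $v$ *heavy* for $w$ if $|\langle e_v,w\rangle|\ge\kappa$. Let $P(w)$ consist of the heavy vertices and all their nonempty prefixes.

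**Lemma 1.** *For every successor map $\pi$ and every $y_0$, the following hold.*

*(a) Some $w^*\in\mathcal W$ lies in $\mathcal C_{\rm root}$ and in every $\mathcal C_z$.*

*(b) For $w\in\mathcal W$, we have $|P(w)|\le2(T+1)/\kappa^2$. The projections of $w$ onto all these sets are determined by $w$, $y_0$ and the restriction of $\pi$ to $P(w)$.*

*(c) If $w\in\mathcal W$ and $v_T\notin P(w)$, then $F(w)\ge1/(192\Gamma^2)$.*

By (b), a gradient query amounts to reading a few entries of $\pi$.

Write $\pi^{t,y}$ for the random map obtained by redrawing $\pi$ uniformly on $\mathcal S(t,y)$. A *test* is a family $(\mathcal D_y)_{y\in Y}$ of decision trees. Each tree adaptively reads at most $Q$ entries of a successor map and outputs a number in $[0,1]$.

**Lemma 2.** *The tables can be chosen so that the following holds for every $1\le t\le T$, with $j=j(t)$. Let $W$ be any function of $X$ with at most $2^{2\cdot4^j\sigma}$ values, and associate a test $(\mathcal D_{W,y})_y$ with each value. If $y$ is uniform and independent of $X$, then*
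$$\mathbb E\,\mathcal D_{W,y}(\pi_X)-\mathbb E\,\mathcal D_{W,y}(\pi_X^{t,y})\le38/A .$$

**Lemma 3.** *Fix the protocol's randomness, the offloaded indices, and a root group containing none of these indices. Over the draw of $X$ and $y_0$, we have $\Pr[v_T\in P(\hat w)]\le1/4$.*

The lemmas are proved in Appendix B. By Lemma 1(a), Assumption 2 holds and $F^*=0$. The root group contains an offloaded index with probability at most $\sum_rb_r/\rho_J\le\Theta^2/\rho_J\le1/4$. By Lemma 3, $v_T\notin P(\hat w)$ with probability at least $1/2$. Lemma 1(c) now gives
$$\mathbb EF(\hat w)\ge\frac1{384\Gamma^2},\qquad\text{where }\Gamma^2=O(\Theta^2\log^4(2\Theta)).$$
Some dataset in the support attains at least this average. ∎

### B. Proof of Lemmas

#### 1) Proof of Lemma 1

By Gershgorin's theorem, the Gram matrix of at most $4/\kappa^2$ distinct vectors $e_v$ has all its eigenvalues in $[1/2,3/2]$. We use this fact throughout. Also, changing $\langle e_v,w\rangle$ by $\kappa$ changes $\phi_v(w)$ by at most $2\kappa/\sqrt g=g/16$.

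(a) Take $w^*=\sum_t\alpha_te_{v_t}$, so that $\|w^*\|^2\le3/4$. The cross terms in any $\langle e_v,w^*\rangle$ total at most $\mu(T+1)\le\kappa$. Hence $\phi_v(w^*)$ is within $g/16$ of $1$ on the true path, and within $g/16$ of $0$ elsewhere. The endpoints of a link are either both on the path or both off it. All constraints follow.

(b) There are at most $2/\kappa^2$ heavy vertices. Otherwise, $\lfloor2/\kappa^2\rfloor+1$ of them would give $\sum_v\langle e_v,w\rangle^2>2$, contradicting the eigenvalue bound. This proves the bound on $|P(w)|$.

Fix $z$, and let $\mathcal C'\supseteq\mathcal C_z$ be defined by the links of type $z$ that have a heavy endpoint. These links start in $P(w)$, so the stated information determines $\mathcal C'$. Let $w'$ be the projection of $w$ onto $\mathcal C'$. Then $w-w'=\sum_v\theta_ve_v$, where the sum runs over the at most $4/\kappa^2$ endpoints of these links.

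Since $0\in\mathcal C'$, we have $\|w-w'\|\le1$. Thus $\sum\theta_v^2\le2$ and $\sum|\theta_v|\le3/\kappa$. An endpoint $v$ of any other link of type $z$ is not heavy and does not occur in this sum. It therefore satisfies
$$|\langle e_v,w'\rangle|\le\kappa+3\mu/\kappa\le2\kappa .$$
So (5) holds at $w'$ for that link too, and $w'$ is the projection onto $\mathcal C_z$. The set $\mathcal C_{\rm root}$ depends only on $y_0$.

(c) Let $\xi_t\ge0$ be the amount by which $w$ violates the constraint for step $t$ of the true path, with $\xi_0$ referring to the root. Since $\phi_{v_T}(w)\le1/4$, telescoping gives $\sum_t\xi_t\ge1/2$.

Let $u$ be $w$ minus its projection onto $\mathcal C_z$. If step $t$ has type $z$, then $\alpha_{t-1},\alpha_t\ge\sqrt{g_t}/2$ gives
$$g_t\xi_t^2\le8\big(\langle e_{v_{t-1}},u\rangle^2+\langle e_{v_t},u\rangle^2\big).$$
Links of one type are disjoint, so the sum over such $t$ is at most $12\|u\|^2$. This is $24$ times the loss of that type. The same bound holds for the root. By (6) and Cauchy–Schwarz,
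$$F(w)\ge\frac1{48\Gamma^2}\sum_t\frac{\xi_t^2}{g_t}\ge\frac{(\sum_t\xi_t)^2}{48\Gamma^2}\ge\frac1{192\Gamma^2}. \qquad ∎$$

#### 2) Proof of Lemma 2

By averaging over a threshold in $[0,1]$, it suffices to treat tests with outputs in $\{0,1\}$. For $t$ of level $j$ and a type $z=(j,i)$, define
$$\operatorname{adv}_z(\mathcal D,\pi)=\operatorname*{avg}_{y\equiv i\ (\mathrm{mod}\ \rho_j)}\big[\mathcal D_y(\pi)-\mathbb E\,\mathcal D_y(\pi^{t,y})\big].$$
The average involves $2^V/\rho_j$ disjoint slices, all of type $z$.

*Step 1: one random table.* Fix $t$, $z$, $\mathcal D$ and all entries of $\pi$ of other types. Let the entries of type $z$ be independent and uniform. We claim that
$$\Pr[\operatorname{adv}_z(\mathcal D,\pi)>1/A]\le e^{-2\rho_J\sigma}. \tag{7}$$

Perform $k=8A\rho_J\sigma$ trials on the same $\pi$. Each trial draws a uniform $y\equiv i$ and a new redrawing, runs the tree on both maps, and records
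$$Z=1+\mathcal D_y(\pi)-\mathcal D_y(\pi^{t,y})\in[0,2].$$
Given $\pi$, the trials are independent with mean $1+\operatorname{adv}_z$.

Now condition only on the earlier trials, including the at most $2Qk$ entries they read. The unread entries of type $z$ remain independent and uniform. If the new slice contains no entry already read, then $\pi$ and $\pi^{t,y}$ have the same conditional law, and $Z$ has conditional mean $1$. The contrary event has probability at most $2Qk\rho_j/2^V\le1/(2A)$. Therefore
$$\mathbb E(1+\operatorname{adv}_z)^k\le\big(1+1/(2A)\big)^k .$$
Markov's inequality bounds the probability in (7) by $(1-1/(4A))^k$, which proves the claim.

*Step 2: a successful test confines the key to a short list.* Draw all tables independently and uniformly. For a triple $(t,z,\mathcal D)$, let $\mathcal L_z(\mathcal D)$ be the set of keys $x$ for which *some* $X$ with $x_z=x$ has $\operatorname{adv}_z(\mathcal D,\pi_X)>1/A$.

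Let $k_0=\lfloor\sqrt K\rfloor+1$. If the list has at least $k_0$ elements, there are $k_0$ witnesses $X$ with distinct keys at $z$. Fix such a tuple of key vectors, and condition on all tables of other types. The $k_0$ events then depend on distinct tables, so they are independent and each obeys (7). There are at most $K^{2\rho_J}\le e^{\rho_J\sigma}$ key vectors. A union bound over tuples yields
$$\Pr\big[|\mathcal L_z(\mathcal D)|\ge k_0\big]\le e^{-\rho_J\sigma k_0}\le e^{-k_0}.$$

A test consists of $2^V$ trees, which we may take to be complete of depth $Q$. Each has at most $2^{VQ+1}$ nodes, with at most $2^{V(T+2)}$ possible labels per node. The natural logarithm of the number of triples $(t,z,\mathcal D)$ is therefore at most
$$2^{V(Q+4)}<2^{2VQ}\le\sqrt K,$$
by (4). We can thus fix tables for which every list has at most $\sqrt K$ elements.

*Step 3: the advice cannot locate many keys.* The tables are now fixed and $X$ is uniform. Put $u=36\cdot4^j$. For a fixed test, the probability that at least $u$ keys of level $j$ lie in their lists is at most
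$$\rho_j^uK^{-u/2}\le K^{-u/4}\le2^{-3\cdot4^j\sigma}.$$
Take a union bound over the values of $W$. Except with probability $2^{-4^j\sigma}\le1/A$, fewer than $u$ of these keys lie in the lists of the selected test. In that case, the average of $\operatorname{adv}_z$ over the types of level $j$ is at most $1/A+u/\rho_j=37/A$. Adding the exceptional probability proves the lemma. ∎

#### 3) Proof of Lemma 3

Let $P_r$ be the union of $P(w)$ over the models broadcast in round $r$, and let $P_{R+1}=P(\hat w)$. Their sizes sum to at most $Q-T$.

Set $n_0=n_{R+1}=b_{R+1}=0$, and give round $r$ the weight $c_r=\sqrt{1+n_{r-1}+n_r}$. Then $c_r\ge1$ and $\sum_{r=1}^{R+1}c_r\le2\Theta$.

*Hybrid experiments.* Define $\mathcal A(0)=\emptyset$ and $\mathcal A(a)=\mathcal A(a^-)\cup\{a\}$ for $1\le a\le T$. Experiment $a$ starts from $\pi=\pi_X$ and $y_0$, and processes $t=1,\dots,T$ in order:

- If $t\in\mathcal A(a)$, overwrite $\pi$ on $\mathcal S(t,y_{t^-})$ with the entries of an independent uniform table $\Psi_t$ on the vertices of depth $t-1$.
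- Set $y_t=\pi(v_{t-1})$ and $v_t=(v_{t-1},y_t)$.

The protocol is then run with the offloaded samples still carrying the keys $X$, but with the ground's answers computed from the modified $\pi$. We extend the protocol arbitrarily to inputs that cannot occur in a real run. Experiment $0$ is the real run. Write $\mathbb E_a$ for expectation in experiment $a$.

Let $h_t$ be the first $r$ with $v_t\in P_r$, or $\infty$ if there is none, and put $h_{-1}=0$. Each $P_r$ is closed under prefixes, so $h_t$ is nondecreasing in $t$. For $0\le j\le J$ and a multiple $a\le T$ of $2^j$, define
$$\operatorname{cost}(j,a)=\sum_{h_{a-1}<r\le h_{a+2^j-1}}c_r,\qquad E(j,a)=2^{-j}\,\mathbb E_a\min\{\operatorname{cost}(j,a),2^j\}.$$
The cost is $\infty$ by convention if $h_{a+2^j-1}=\infty$. We prove by induction on $j$ that
$$E(j,a)\ge1-(40j+1)/A. \tag{8}$$

*A fresh symbol.* In experiment $a\ge1$, we may generate the single entry $\pi(v_{a-1})$ as a separate uniform symbol $y=y_a$, without changing the law. Fix $y_0$ and the tables $\Psi_{t'}$ for $t'\in\mathcal A(a)$. All estimates below are uniform in these choices.

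No other entry of $\pi$ depends on $y$. Consequently $v_{a-1}$, the round $r_0=h_{a-1}$, and the run through the choice of $P_{r_0}$ are functions of $X$ alone. If $r_0=\infty$, this applies to the entire run. For $a=0$, take $y=y_0$ and $r_0=0$.

Let $\mathcal B$ be the event that some vertex in a set $P_r$ with $r\le r_0$ has coordinate $a$ equal to $y$. Then
$$\Pr[\mathcal B]\le Q2^{-V}\le1/A .$$
Outside $\mathcal B$, either $h_a>r_0$ or $h_a=\infty$. Thus $\operatorname{cost}(0,a)\ge1$, which proves (8) for $j=0$.

*Inductive step.* Let $j\ge1$ and $t=a+2^{j-1}$. Then $j(t)=j$ and $t^-=a$. Experiment $t$ differs from experiment $a$ only by redrawing $\mathcal S(t,y)$. Outside $\mathcal B$, the two runs agree through the answers of round $r_0$. Define
$$\Delta=\min\{\operatorname{cost}(j,a),2^j\}-\min\{\operatorname{cost}(j-1,a),2^{j-1}\}.$$
Since $\operatorname{cost}(j,a)=\operatorname{cost}(j-1,a)+\operatorname{cost}(j-1,t)$, we have
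$$\min\{\operatorname{cost}(j-1,t),2^{j-1}\}\le\Delta\le2^j. \tag{9}$$

We will compute $\Delta$ by a test with short advice. Let the *window* consist of the rounds $r_0<r\le R+1$ with $c_{r_0+1}+\dots+c_r<2^j$. Outside $\mathcal B$, the true path and the sets $P_r$ in the window determine $\Delta$. If the window is empty, then $\Delta=2^{j-1}$ outside $\mathcal B$. In that case $W$ is a special symbol and the test outputs $1/2$.

Otherwise, let $i<r_0$ attain the minimum defining $n_{r_0}$ in (1), or let $i=0$ if $r_0=0$. The advice $W$ consists of:

1. the round $r_0$ and the vertex $v_{a-1}$ (empty if $a=0$);
2. the message $M_i$;
3. the keys offloaded in rounds $i+1,\dots,r_0$ and in the window;
4. the entries of $\pi$ read in rounds $i+1,\dots,r_0$ of experiment $a$, in order, omitting $\pi(v_{a-1})$.

All of these are functions of $X$ alone. In particular, $M_i$ is sent before $y$ is revealed, and the offloaded indices are fixed. Items 2 and 3 take at most
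$$\sigma\Big(n_{r_0}+\sum_{r\in\text{window}}b_r\Big)\le\sigma\sum_{r\in\text{window}}c_r^2<4^j\sigma$$
bits. The other items and the special symbol need at most $3VQ\le\sigma$ further bits. Thus $W$ meets the size condition of Lemma 2.

Given $(W,y)$, the decision tree first replays rounds $i+1,\dots,r_0$, inserting $y$ for the omitted entry. It then simulates the window by reading entries of its input map, as Lemma 1(b) permits. It applies the overwrites of experiment $a$ itself, since these are determined by the fixed tables, $v_{a-1}$ and $y$. Finally, it follows the path from $v_a$ to $v_{a+2^j-1}$. It computes $\Delta$, counting only visits inside the window, and outputs $1-\Delta/2^j$. In total it reads at most $Q$ entries.

Outside $\mathcal B$, this output is correct for experiment $a$ on input $\pi_X$, and for experiment $t$ on input $\pi_X^{t,y}$. Lemma 2 gives
$$2^{-j}\,\mathbb E_a\Delta\ \ge\ 2^{-j}\,\mathbb E_t\Delta-38/A-2\Pr[\mathcal B].$$
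Combining this with (9), we obtain
$$E(j,a)=\tfrac12E(j-1,a)+2^{-j}\,\mathbb E_a\Delta\ \ge\ \tfrac12E(j-1,a)+\tfrac12E(j-1,t)-40/A .$$
This proves (8).

*Conclusion.* If $h_T<\infty$ in the real run, then $\operatorname{cost}(J,0)\le2\Theta\le2^{J-1}$. Hence $E(J,0)\le1-\frac12\Pr[h_T<\infty]$. By (8),
$$\Pr[h_T<\infty]\le2(40J+1)/A<1/4. \qquad ∎$$

### C. Proof of Theorem 2

We use [20, Theorem 1]. It concerns a $\lambda$-strongly convex objective that is the sum of a closed convex function and an average of convex $L$-smooth functions. One Prox-SVRG epoch, with $\beta$ independent uniform samples and step size $\eta<1/(4L)$, multiplies the expected optimality gap by at most
$$\frac1{\lambda\eta(1-4L\eta)\beta}+\frac{4L\eta(\beta+1)}{(1-4L\eta)\beta}.$$
For our parameters, this factor is below $1/4$.

*One group.* Suppose that $u_t$ is fixed independently of the offloaded samples. We have $\|u_t\|\le3D$ and $1000L/\Theta^2\le\lambda\le1000L$. On $\mathcal W$, the function $F$ is $2LD$-Lipschitz and $\Phi_t$ is $4002LD$-Lipschitz. Each rounding moves the anchor by at most $D4^{-\Lambda}$. After $\Lambda$ epochs, the expected gap is therefore at most $4\cdot4002LD^24^{-\Lambda}$. Strong convexity gives
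$$\mathbb E\|\hat p_t-p_t\|\le6\Theta D2^{-\Lambda}. \tag{10}$$

*Reuse across groups.* Consider the ideal process that uses $p_t$ in place of $\hat p_t$ in (2). It is independent of all offloaded samples, so (10) applies at each of its states.

Shifting $\zeta_t$ by a vector $e$ changes its law by at most $d\|e\|/(2\nu)$ in total variation. Couple the real and ideal processes step by step until they first differ. By (10), they ever differ with probability at most
$$3Rd\Theta^62^{-\Lambda}\le\Theta^{-2}.$$
The error on $\mathcal W$ never exceeds $2LD^2$. This event therefore contributes at most $2LD^2/\Theta^2$.

*The ideal process.* Put $\bar w_t=w_{t-1}+\frac{t+1}2(w_t-w_{t-1})$ and
$$\Xi_t=\tfrac{t(t+2)}4\big(F(w_t)-F^*\big)+\tfrac\lambda2\|\bar w_t-w^*\|^2 .$$
With $\gamma=2/(t+1)$, we have $u_t=(1-\gamma)w_{t-1}+\gamma\bar w_{t-1}$. Suppose first that $w_t=p_t$. Comparing $\Phi_t$ at $p_t$ and at $(1-\gamma)w_{t-1}+\gamma w^*$, and using strong convexity, gives
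$$F(w_t)-F^*\le(1-\gamma)\big(F(w_{t-1})-F^*\big)+\tfrac{\lambda\gamma^2}2\big(\|\bar w_{t-1}-w^*\|^2-\|\bar w_t-w^*\|^2\big).$$
Dividing by $\gamma^2$ shows that $\Xi_t\le\Xi_{t-1}$.

In the ideal process, $w_t\in\mathcal W$ and $\|w_t-p_t\|\le2\nu$. Since $\|\bar w_t-w^*\|\le(t+3)D$, this perturbation increases $\Xi_t$ by at most $8R^2(L+\lambda)D\nu$. The total increase over at most $R$ steps is at most $9\lambda D^2$. As $\Xi_0\le\lambda D^2/2$,
$$F(w_G)-F^*\le40\lambda D^2/G^2. \tag{11}$$

*The schedule.* By hypothesis, $\sum_{i>\Lambda}\sqrt{1+n_{(i)}}\ge\Theta/2$. The choice of $k$ then implies
$$k\sqrt{1+n}\ge\frac{\Theta}{2(1+\ln R)}.$$
Moreover, $G\ge k/(2\Lambda)$ and $\beta\ge(1+n)/(10\Lambda)$. Substituting these bounds into (11) and adding $2LD^2/\Theta^2$ proves the theorem. ∎
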